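# The Exact Region of Consensus on $SE(3)$ for Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the initial conditions from which the relative kinematic control laws of Thunberg, Goncalves and Hu reach consensus on $SE(3)$ under every directed switching topology that is uniformly quasi-strongly connected and has a dwell time. Earlier results require the rotations to start in a ball of radius at most $\pi/2$. The exact condition is that they have unit quaternions with pairwise positive inner products, and the convergence is then exponential. For $n\ge3$ agents, no locally Lipschitz distributed control law gives uniform consensus on a larger open set, even with memory, communication or absolute measurements. If such a law uses only relative rotations, every open set of uniform consensus has Haar measure at most $(2n-1)^3 4^{1-n}$. Finally, we give torque and force laws for fully actuated rigid bodies with known inertia. For bodies starting at rest, they attain the same region under switching, without the velocities of the neighbors.

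## 1 Introduction

This work concerns agents on $SE(3)$ that measure their poses relative to a changing set of neighbors. The agents generally do not know in advance how the topology will switch. We therefore ask which initial conditions lead to consensus for *every* sufficiently connected switching signal.

Thunberg, Goncalves and Hu [1], extending [2], study a control law that has the same form for a broad class of local representations of $SO(3)$. Their theorem states that, in a ball whose radius is less than half the radius of injectivity, the Rodrigues Parameters turn the closed loop into a consensus system with positive weights. Uniform asymptotic consensus follows in that ball. They prove an exponential rate when every pair of agents is linked at all times, and remark that this restriction can be removed for the Axis-Angle Representation. Their law based on full Euclidean transformations is treated for fixed graphs and radius less than $\pi/4$. Their torque laws also require fixed graphs.

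The closest later work is that of Pereira, Boskos and Dimarogonas [3], who allow general weights and an average dwell time, again in balls of radius $\pi/2$. Larger regions have been obtained in other settings, surveyed in [4]. These involve fixed undirected graphs [5], absolute measurements on fixed digraphs [6], hybrid feedback on trees [7], or communicated auxiliary variables [8, 9]. In the last case the exceptional initial conditions may depend on the topology. Attracting states outside consensus are known on multiply connected manifolds [10], and on spheres for directed graphs [11]. None of these results identifies the region that works for all switching signals.

We call a configuration of rotations *coherent* if it has unit quaternions with pairwise positive inner products. The contributions are as follows.

* For both relative kinematic laws of [1], coherence is necessary and sufficient for consensus under all admissible switching signals, and the convergence is exponential (Theorem 1).
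* For $n\geq3$, no locally Lipschitz distributed law gives uniform consensus on a larger open set. For laws of this kind that use only relative rotations, every open set of uniform consensus has exponentially small measure (Theorem 2).
* Rigid bodies that start at rest attain the same region with torque and force control (Theorem 3).

Several tools are borrowed. Central projection is used in [1] and quaternion lifts in [3]. Convergence in a hemisphere, and its relation to linear consensus, is studied in [12, 13]. The sign argument in Section 6 is related in spirit to loop agreement in distributed computing [14], and the counting there adapts Natarajan's lemma [15]. Treating a combination of position and velocity as an extra agent is a known device for double integrators [16].

Sections 2–4 give the definitions, the problem and the control laws. Section 5 determines the region for the kinematic laws, Section 6 treats general laws, and Section 7 treats the dynamic level.

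## 2 Preliminaries

### 2.1 Transformations and quaternions

Agent $i\in\{1,\dots,n\}$ has the state
$$G_i=\begin{bmatrix}R_i&T_i\\0&1\end{bmatrix}\in SE(3).$$
The relative transformation $G_{ij}=G_i^{-1}G_j$ has rotation $R_{ij}=R_i^TR_j$ and translation $T_{ij}=R_i^T(T_j-T_i)$. Let $\theta_{ij}\in[0,\pi]$ and $u_{ij}$ be the angle and axis of $R_{ij}$. The angle is the Riemannian distance between $R_i$ and $R_j$. The open ball of radius $r$ around $Q$ is $B_r(Q)$. For $R=(R_1,\dots,R_n)$ and a finite family of vectors $z=(z_a)$, put
$$D(R)=\max_{i,j}\theta_{ij},\qquad \Delta(z)=\max_{a,b}\|z_a-z_b\|.$$

We identify $\mathbb R^4$ with the quaternions and $\mathbb R^3$ with the pure quaternions. Each $R_i$ has two *lifts* $\pm q_i\in\mathbb S^3$, and $|\langle q_i,q_j\rangle|=\cos(\theta_{ij}/2)$. If the inner product is positive, then
$$q_j=q_i\big(\cos(\theta_{ij}/2)+\sin(\theta_{ij}/2)u_{ij}\big).$$
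Along trajectories, lifts are always chosen continuous in time.

### 2.2 Local representations

For $\theta_{ij}<\pi$, let $y_{ij}=g(\theta_{ij})u_{ij}$. We assume that
$$h(\theta)=\frac{g(\theta)}{2\sin(\theta/2)}$$
extends to a positive, locally Lipschitz function on $[0,\pi)$. Monotonicity of $g$ is not needed. The assumption covers all five representations listed in [1], namely $g(\theta)=\theta$, $\tan(\theta/2)$, $\tan(\theta/4)$, $\sin\theta$ and $\sin(\theta/2)$. When $\langle q_i,q_j\rangle>0$,
$$\tfrac12q_iy_{ij}=h(\theta_{ij})\big(q_j-\cos(\theta_{ij}/2)\,q_i\big).\tag{1}$$

### 2.3 Kinematics

With body velocities $\omega_i$ and $v_i$, and $\widehat\omega x=\omega\times x$,
$$\dot G_i=G_i\xi_i,\qquad \xi_i=\begin{bmatrix}\widehat\omega_i&v_i\\0&0\end{bmatrix}.$$
Equivalently, $\dot q_i=\frac12q_i\omega_i$ and $\dot T_i=R_iv_i$.

### 2.4 Connectivity

A switching signal assigns to each agent a piecewise constant, right-continuous neighbor set $\mathcal N_i(t)$, $t\in\mathbb R$, not containing $i$. The link $(i,j)$ is active when $j\in\mathcal N_i(t)$, and it has a fixed weight $a_{ij}>0$. A digraph is *quasi-strongly connected* if it has a *center*, that is, a node reachable from all other nodes.

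**Definition 1.** A signal is *admissible* if there are $\tau_D,T^\sigma>0$ such that consecutive switches of each $\mathcal N_i$ are at least $\tau_D$ apart, and the union of the graphs over every interval $[t,t+T^\sigma)$ is quasi-strongly connected. It is *uniformly strongly connected* if these unions are strongly connected.

A link that appears in $[t+\tau_D,t+\tau_D+T^\sigma)$ is active for a time at least $\tau_D$ in $[t,t+T^\sigma+2\tau_D]$. Hence:

> (C) In every interval of length $T^\sigma+2\tau_D$, the links that are active for a time at least $\tau_D$ form a quasi-strongly connected graph.

### 2.5 Coherent configurations

**Definition 2.** A configuration $R\in SO(3)^n$ is *coherent* if it has lifts with $\langle q_i,q_j\rangle>0$ for all $i,j$. The open set of coherent configurations is denoted by $\mathcal C_n$.

The largest region obtained for relative laws in [1–3] is
$$\mathcal B_n=\bigcup_{Q\in SO(3)}\big(B_{\pi/2}(Q)\big)^n.$$
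The *triple products* $\langle q_i,q_j\rangle\langle q_j,q_k\rangle\langle q_k,q_i\rangle$ do not depend on the lifts.

**Lemma 1.**

1. $R$ is coherent if and only if $D(R)<\pi$ and all triple products are positive.
2. $\mathcal C_n$ contains $\mathcal B_n$ and every $R$ with $D(R)<2\pi/3$.
3. For $n\ge3$, every $R\notin\mathcal C_n$ is a limit of configurations with a negative triple product.

*Proof.* (1) Necessity is clear. For sufficiency, choose lifts with $\langle q_1,q_j\rangle>0$ and use the triples $(1,i,j)$.

(2) Rotations in $B_{\pi/2}(Q)$ have lifts at angle less than $\pi/4$ from a lift of $Q$. If $D(R)<2\pi/3$, choose lifts at angle less than $\pi/3$ from $q_1$. Then $\langle q_i,q_j\rangle>-1/2$, while $|\langle q_i,q_j\rangle|>1/2$.

(3) By (1), it suffices to consider the case $\langle q_i,q_j\rangle=0$. Perturb a third lift so that it is orthogonal to neither. Then perturb $q_j$ toward $q_i$ or $-q_i$, whichever makes the product negative. ∎

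## 3 Consensus and formation control

The system *reaches consensus* if the solution exists for all $t\ge t_0$ and both $D(R(t))$ and $\Delta(T(t))$ tend to zero. The following notion corresponds to the uniform attractivity used in [1].

**Definition 3.** A control law gives *uniform consensus* on an open set $\mathcal D\subset SO(3)^n$ if the following holds for each admissible signal. Solutions with $R(t_0)\in\mathcal D$ exist for all $t\geq t_0$. Moreover, for every compact $K\subset\mathcal D$ and $\epsilon>0$ there is $t^*$ such that
$$D(R(t))<\epsilon\quad\text{whenever } t_0\in\mathbb R,\ R(t_0)\in K,\ t\ge t_0+t^*.$$

The time $t^*$ may depend on the signal.

As observed in [1], reaching a formation $(G_i^*)$ amounts to consensus in the variables $\tilde G_i=G_iG_i^{*-1}$, with inputs $\tilde\xi_i=G_i^*\xi_iG_i^{*-1}$. The kinematic results below therefore apply to formations, with coherence required of the rotations $R_iR_i^{*T}$.

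## 4 Kinematic control laws

We consider the two relative laws of [1]. The first is
$$\xi_i=\sum_{j\in\mathcal N_i(t)}a_{ij}\big(G_{ij}-G_{ij}^{-1}\big),\tag{2}$$
and the second is
$$\omega_i=\sum_{j\in\mathcal N_i(t)}a_{ij}y_{ij},\qquad v_i=\sum_{j\in\mathcal N_i(t)}a_{ij}T_{ij}.\tag{3}$$
The rotational part of (2) is that of (3) with $g(\theta)=2\sin\theta$. Law (2) is defined everywhere, whereas (3) is defined when $\theta_{ij}<\pi$ on the active links. All constants below may depend on $n$, $g$ and the weights.

## 5 Results for the kinematic control laws

**Theorem 1.** *Suppose (2) or (3) is used. The system reaches consensus for every admissible signal if and only if $R(t_0)\in\mathcal C_n$. More precisely, the following holds.*

*(a) Suppose the signal is admissible, $R(t_0)\in\mathcal C_n$ and $D(R(t_0))\le D_0<\pi$. Then $R(t)$ remains coherent, $D(R(t))$ is nonincreasing, and*
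$$D(R(t))\le Ce^{-\lambda(t-t_0)}D(R(t_0)),\qquad \Delta(T(t))\le Ce^{-\lambda(t-t_0)}\Delta(T(t_0)).$$
*Here $\lambda>0$ depends only on $T^\sigma$ and $\tau_D$, while $C$ depends also on $D_0$. The $G_i$ converge exponentially to a common constant transformation.*

*(b) Suppose $R(t_0)\notin\mathcal C_n$ and $D(R(t_0))<\pi$. There is an admissible, uniformly strongly connected signal for which the angles on the active links stay bounded away from $\pi$, and $D(R(t))\ge2\pi/3$ for all $t\ge t_0$.*

**Remark 1.** If $g$ is given only on $[0,r)$ with $r<\pi$, part (a) still holds for $D_0<r$, because $D$ does not increase. Thus (a) includes the balls of radius less than $r/2$ in [1].

The proof uses two lemmas. The first is a quantitative form of a standard result of Moreau [17].

**Lemma 2.** *Consider*
$$\dot z_a=\sum_{b\ne a}w_{ab}(t)(z_b-z_a)+\zeta_a(t),\qquad a=1,\dots,N,$$
*with piecewise continuous data and $0\le w_{ab}\le W$. Suppose that, for every $t\geq t_0$, the pairs with $\int_t^{t+T'}w_{ab}\ge\delta>0$ form a quasi-strongly connected graph. Then there are $C,\lambda>0$, depending only on $N,W,T',\delta$, such that*
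$$\Delta(z(t))\le Ce^{-\lambda(t-t_0)}\Delta(z(t_0))+C\int_{t_0}^te^{-\lambda(t-s)}\Delta(\zeta(s))\,ds.$$

*Proof.* The transition matrices $\Phi$ are stochastic, so they do not increase $\Delta$. Adding $NWI$ to the system matrix makes it nonnegative. By the Peano–Baker series, the transition matrix over a window of length $T'$ has entries at least $\rho=\min(1,\delta)e^{-NWT'}$ on the diagonal and on the pairs in the hypothesis.

Among $N^2$ consecutive windows, some node $c$ is a center in at least $N$. After $l$ windows, consider the set of $a$ with $\Phi_{ac}\ge\rho^l$. It contains $c$ and never shrinks. Unless it contains all nodes, it grows in every window with center $c$, since some edge enters it from outside. After $N^2$ windows, column $c$ is therefore bounded below by $\rho^{N^2}$, and $\Delta$ contracts by the factor $1-\rho^{N^2}$. Iteration and variation of constants finish the proof. ∎

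The second lemma replaces the invariant balls of [1] by cones.

**Lemma 3.** *Let $p_1,\dots,p_N:[t_0,t_1)\to\mathbb R^4$ solve $\dot p_a=\sum_bm_{ab}(t)p_b$, with piecewise continuous coefficients and $m_{ab}\ge0$ for $a\ne b$. Suppose all $\langle p_a(t_0),p_b(t_0)\rangle$ are positive. Then the $p_a$ do not vanish, and*
$$c(t)=\min_{a,b}\cos\angle(p_a(t),p_b(t))$$
*is nondecreasing. With $c_0=c(t_0)$ and $e=p_1(t_0)/\|p_1(t_0)\|$, we have $\langle e,p_a\rangle\ge c_0\|p_a\|$. The vectors $z_a=p_a/\langle e,p_a\rangle$ satisfy*
$$\dot z_a=\sum_{b\ne a}m_{ab}\frac{\langle e,p_b\rangle}{\langle e,p_a\rangle}(z_b-z_a)\tag{4}$$
*and*
$$\angle(p_a,p_b)\le\|z_a-z_b\|\le c_0^{-2}\angle(p_a,p_b).\tag{5}$$

*Proof.* Suppose $c(s)>0$. Let $p=\sum\alpha_ap_a(s)$ and $p'=\sum\beta_bp_b(s)$, where $\alpha$ and $\beta$ are nonnegative and nonzero. Then
$$\langle p,p'\rangle\ge c(s)\Big(\sum_a\alpha_a\|p_a(s)\|\Big)\Big(\sum_b\beta_b\|p_b(s)\|\Big)\ge c(s)\|p\|\|p'\|,$$
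and the middle term is positive. The transition matrix is nonnegative and invertible, so every $p_a(t)$ with $t\ge s$ is such a combination. For $s=t_0$, so is $e$. This proves the first assertions.

Differentiation gives (4). On the convex cap $\{q\in\mathbb S^3:\langle e,q\rangle\ge c_0\}$, the differential of $q\mapsto q/\langle e,q\rangle$ has singular values in $[1,c_0^{-2}]$. The image of the cap is convex, so (5) follows. ∎

### 5.1 Convergence from coherent configurations

*Proof of Theorem 1(a).* Choose lifts with positive inner products. Let $[t_0,t_1)$ be the maximal interval on which the solution exists and these products remain positive. On this interval, (1) gives
$$\dot q_i=\sum_{j\in\mathcal N_i(t)}a_{ij}h(\theta_{ij})\big(q_j-\cos(\theta_{ij}/2)q_i\big).$$
By Lemma 3, $D$ is nonincreasing and $\langle q_i,q_j\rangle\ge\cos(D_0/2)$. The solution thus stays in a compact subset of $\mathcal C_n$, and $t_1=\infty$.

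In (4), an active link has the weight
$$a_{ij}h(\theta_{ij})\frac{\langle e,q_j\rangle}{\langle e,q_i\rangle}.$$
This lies between two positive constants that depend only on $D_0$. Property (C), Lemma 2 and (5) give the bound on $D$, at first with a rate that depends on $D_0$. In particular, $D\le\pi/2$ after a time that depends only on $D_0,T^\sigma,\tau_D$. Restart the argument at that time with $D_0=\pi/2$, and use monotonicity before it. The resulting rate is independent of $D_0$.

For (3), the translations satisfy $\dot T_i=\sum_{j\in\mathcal N_i}a_{ij}(T_j-T_i)$, and Lemma 2 applies directly. For (2),
$$\dot T_i=2\sum_{j\in\mathcal N_i}a_{ij}(T_j-T_i)+\zeta_i,\qquad \zeta_i=\sum_{j\in\mathcal N_i}a_{ij}(R_iR_j^T-I)(T_j-T_i).$$
Since $\|R_iR_j^T-I\|\le\theta_{ij}$, we have $\Delta(\zeta)\le C_1D(R)\Delta(T)$. Lemma 2 and Gronwall's inequality give
$$\Delta(T(t))\le C_2e^{-\lambda'(t-t_0)}\Delta(T(t_0))\exp\Big(C_1C_2\int_{t_0}^\infty D(R(s))\,ds\Big),$$
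with $C_2$ and $\lambda'$ independent of $D_0$. The integral is bounded by the estimate for the rotations. Take the smaller of the two rates.

Finally, $\|\omega_i\|$ and $\|v_i\|$ are bounded by constant multiples of $D(R)$ and $\Delta(T)$. They decay exponentially, so the $G_i$ converge exponentially to a common limit. ∎

**Remark 2.** The pure quaternion $e^{-1}z_i-1$ is the vector of Rodrigues Parameters of $R_1(t_0)^TR_i(t)$. Thus (4) extends the change of coordinates in [1] to all of $\mathcal C_n$, with explicit weights.

### 5.2 Failure outside the coherent set

*Proof of Theorem 1(b).* By Lemma 1, we may assume that the triple $(1,2,3)$ has a negative product. When $(i,j)$ is the only active link, $R_i$ moves along the shortest geodesic toward $R_j$ with $\dot\theta_{ij}=-a_{ij}g(\theta_{ij})$, and all other rotations are fixed.

With indices modulo $n$, put
$$\Pi=\prod_{i=1}^n\langle q_i,q_{i+1}\rangle,\qquad \ell_i=\theta_{i,i+1}.$$
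The product $\Pi$ is independent of the lifts, and it is positive on $\mathcal C_n$. It equals the negative triple product when $R_3=\dots=R_n$. First let agents $4,\dots,n$ follow agent 3, one at a time, for long enough that $\Pi<0$. The triple $(1,2,3)$ does not move during this phase.

Now choose $\delta>0$ such that, for the current values of the $\ell_i$,
$$L=\max\{\max_i\ell_i+\delta,\ 3\delta\}<\pi.$$
Let the agents take turns in cyclic order. During the turn of agent $i$, only $(i,i+1)$ is active.

* If $\ell_i\ge2\delta$ when the turn begins, the turn ends when the agent has moved the distance $\delta$.
* Otherwise, the turn lasts $\delta/(\max_{j,k}a_{jk}\cdot\max_{[0,2\delta]}g)$.

In both cases the agent moves at most $\delta$.

We claim that $\ell_i\le L$ at all times. This holds up to the first turn of agent $i$, since agent $i+1$ has moved at most once by then. If $\ell_i\le L$ when a turn of agent $i$ begins, then $\ell_i\le L-\delta$ when it ends. Before the next turn of agent $i$, agent $i+1$ moves once and increases $\ell_i$ by at most $\delta$. The claim follows by induction.

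Consequently $\Pi$ never vanishes, and it stays negative. The configuration is never coherent, so $D(R(t))\ge2\pi/3$ by Lemma 1.

Since $g$ is continuous and positive on $[\delta,L]$, the durations of the turns have positive upper and lower bounds. Use the complete graph before $t_0$. The resulting signal, regarded as a function of time, is admissible and uniformly strongly connected. ∎

To complete the equivalence in Theorem 1, suppose $\theta_{ij}(t_0)=\pi$. Take the fixed graph in which $j$ has no neighbors and is the only neighbor of every other agent. Law (3) is then undefined. Under (2), $R_i$ and $R_j$ never move.

Restricting the available links does not remove the obstruction.

**Proposition 1.** *Let $\mathcal H$ be a connected undirected graph on the agents. Suppose $R(t_0)\notin\mathcal C_n$ and $D(R(t_0))<\pi$. There is an admissible signal, with links only along edges of $\mathcal H$, under which (3) becomes undefined in finite time. There is also one under which (2) leaves two rotations at distance $\pi$ from some time on.*

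*Proof.* Choose a spanning tree of $\mathcal H$, and lifts with positive inner products along its edges. Some pair has $\langle q_i,q_j\rangle<0$. Let $i=i_0,\dots,i_m=j$ be the path in the tree. For $l=1,\dots,m-1$ in turn, activate only $(i_l,i_{l-1})$, until $q_{i_l}$ is close to $q_{i_{l-1}}$.

If all inner products along the tree stayed positive, this would bring $q_{i_{m-1}}$ arbitrarily close to $q_i$ without moving $q_j$, which is a contradiction. Hence some tree edge $\{a,b\}$ reaches distance $\pi$. At the first such time, switch permanently to the tree directed toward $b$. Use the same graph before $t_0$. Then $b$ has no neighbors and is the only neighbor of $a$, which gives both conclusions. ∎

### 5.3 Illustrative example

Let $e_1,\dots,e_4$ be the standard basis of $\mathbb R^4$, and let $q_i$ be the normalization of $e_i+\epsilon(e_1+\dots+e_4)$ with $\epsilon>0$. These four rotations are coherent, although all their mutual distances tend to $\pi$ as $\epsilon\to0$. Every unit vector has a coordinate of modulus at most $1/2$, so the radius of their smallest enclosing ball tends to $2\pi/3$. For three of them it tends to $2\arccos(1/\sqrt3)>\pi/2$. Thus $\mathcal C_n\setminus\mathcal B_n$ has nonempty interior for every $n\ge3$.

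In contrast, the rotations by $0$ and $\pm2\pi/3$ about one axis have diameter $2\pi/3$ and triple product $-1/8$. They can be kept from consensus.

## 6 Results for general control laws

We now ask whether another design could enlarge the region.

**Definition 4.** A *regular distributed law* gives agent $i$ a finite-dimensional internal state $\eta_i$, and has the form
$$(\omega_i,\dot\eta_i)=F_i^{\mathcal N_i(t)}\Big((R_j,\eta_j)_{j\in\mathcal N_i(t)\cup\{i\}}\Big),\qquad \eta_i(t_0)=\eta_i^0(R_i(t_0)).$$
Each $F_i^{\mathcal N}$ is locally Lipschitz on an open domain, and each $\eta_i^0$ is continuous. The law is *relative* if the $\eta_i^0$ are constant and the rotations enter $F_i^{\mathcal N}$ only through the $R_{ij}$.

The agents may use different laws, know their identities and exchange internal states. An internal state may contain a clock, an observer, or the angular velocity of a body under torque control.

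**Theorem 2.** *Let $n\ge3$, and suppose a regular distributed law gives uniform consensus on an open set $\mathcal D$.*

*(a) If $\mathcal B_n\subset\mathcal D$, then $\mathcal D\subset\mathcal C_n$.*

*(b) If the law is relative, then the normalized Haar measure of $\mathcal D$ is at most*
$$\min\big\{n\,2^{1-n},\ (2n-1)^3\,4^{1-n}\big\}.$$

**Remark 3.** By Theorems 1 and 2(a), $\mathcal C_n$ is the unique largest extension of $\mathcal B_n$ that a regular distributed law can attain. Part (b) makes no assumption on the shape of $\mathcal D$. For comparison, $\mathcal C_n$ contains $(B_{\pi/2}(I))^n$, which has measure $(1/2-1/\pi)^n$.

**Remark 4.** Neither hypothesis can be dropped. The feedback-linearizing law in [1] uses absolute rotations and gives uniform consensus on $(B_\pi(I))^n$. This set has full measure but does not contain $\mathcal B_n$. Theorem 2 is also consistent with almost global convergence for a given signal and initial time, as in [8, 9].

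Both parts rest on a sign that records whether two lifts approach each other or become opposite.

**Lemma 4.** *Under the hypothesis of Theorem 2, there are signs $\varepsilon_{ij}(x)=\varepsilon_{ji}(x)\in\{\pm1\}$, $i\neq j$, defined for all lifts $x\in(\mathbb S^3)^n$ of points of $\mathcal D$, with the following properties.*

1. *Each $\varepsilon_{ij}$ is locally constant.*
2. *$\varepsilon_{ij}\varepsilon_{jk}\varepsilon_{ki}=1$ for distinct $i,j,k$.*
3. *$\varepsilon_{ij}(x)$ depends only on $(x_i,x_j)$, and is odd in each of them.*
4. *For a relative law, $\varepsilon_{ij}(x)$ depends only on $x_i^{-1}x_j$.*

*Proof.* Let *star $k$* be the graph with $\mathcal N_k=\emptyset$ and $\mathcal N_i=\{k\}$ for $i\ne k$. Let $\sigma^{kl}$ equal star $k$ at negative times and star $l$ at nonnegative times. These $n^2$ signals are admissible.

Start the system at time $-s\le0$ with lifts $x$, and let $t$ denote the elapsed time. The lifted solution follows the flow of star $k$ for the time $\min(s,t)$, and then the flow of star $l$. It is therefore continuous in $(t,s,x)$.

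Fix a compact neighborhood $K\subset\mathcal D$ of the initial configuration. By Definition 3, there is $t^*$ such that $D<2\pi/3$ for all $t\ge t^*$, all $s\ge0$, all $k,l$ and all initial configurations in $K$. For these parameters the configuration is coherent, so $\langle q_i,q_j\rangle\ne0$. The sign of this product is thus independent of $(t,s)$ and locally constant in $x$.

For $s=0$ the solution is that of the fixed star $l$, and for $s>t$ it is that of the fixed star $k$. Hence the sign is also independent of $k$ and $l$. Call it $\varepsilon_{ij}(x)$. Property 1 holds by construction, and Property 2 follows from coherence.

Now compute $\varepsilon_{ij}$ using the fixed star $i$. Agents $i$ and $j$ then form a closed subsystem whose initial state is determined by $(x_i,x_j)$, and $\varepsilon_{ij}$ is the eventual sign of $\langle q_i,q_j\rangle$ in that subsystem. Negating an initial lift negates the lift at all times. This proves Property 3.

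For a relative law, multiplying $x_i$ and $x_j$ on the left by the same unit quaternion does the same to $q_i(t)$ and $q_j(t)$. This preserves their inner product and proves Property 4. ∎

*Proof of Theorem 2(a).* Let $a,b\in\mathbb S^3$ with $\langle a,b\rangle>0$. The configuration with agent $j$ at $b$ and all other agents at $a$ belongs to $\mathcal B_n\subset\mathcal D$. The set of such pairs $(a,b)$ is connected, so $\varepsilon_{ij}$ has a constant value $c_{ij}$ on it. By Property 3,
$$\varepsilon_{ij}(x)=c_{ij}\operatorname{sign}\langle x_i,x_j\rangle$$
for every lift $x$ of a point of $\mathcal D$ with $\langle x_i,x_j\rangle\ne0$.

Property 2 at $x_1=\dots=x_n$ gives $c_{ij}c_{jk}c_{ki}=1$. Applied to a general $x$, it then shows that no point of $\mathcal D$ has a negative triple product. Since $\mathcal D$ is open, Lemma 1(3) gives $\mathcal D\subset\mathcal C_n$. ∎

Part (b) needs a counting lemma. Let $\Gamma=\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$ and $V=\Gamma/\{\pm1\}$. A *box* in $\mathcal F\subset V^m$ consists of a set $J$ of coordinates and pairs $\alpha_j\ne\beta_j$ in $V$, $j\in J$, such that all $2^{|J|}$ combinations occur as restrictions of elements of $\mathcal F$. Its *directions* are the elements $\beta_j\alpha_j^{-1}$.

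**Lemma 5.** *Let $S\subset V\setminus\{1\}$ have $d$ elements. If every box in $\mathcal F\subset V^m$ has pairwise distinct directions, all in $S$, then $|\mathcal F|\le(2m+1)^d$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Let $\mathcal F'$ be obtained by deleting the last coordinate. Let $\mathcal F_{\alpha\beta}\subset\mathcal F'$ consist of the elements that can be extended by both $\alpha$ and $\beta$. Since $s\le1+\binom s2$ for integers $s\ge1$,
$$|\mathcal F|\le|\mathcal F'|+\sum_{\{\alpha,\beta\}}|\mathcal F_{\alpha\beta}|.\tag{6}$$
Only the $2d$ pairs with direction in $S$ contribute. For each of them, $\mathcal F_{\alpha\beta}$ satisfies the hypothesis with that direction removed from $S$. Hence
$$|\mathcal F|\le(2m-1)^d+2d(2m-1)^{d-1}\le(2m+1)^d.\qquad∎$$

*Proof of Theorem 2(b).* Fix any $x\in(\mathbb S^3)^n$. Let $\mathcal F\subset V^{n-1}$ consist of those $(\gamma_2,\dots,\gamma_n)$ for which $(x_1,\gamma_2x_2,\dots,\gamma_nx_n)$ represents a point of $\mathcal D$.

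For each element of $\mathcal F$, choose representatives $\gamma_j\in\Gamma$ so that $\varepsilon_{1j}=1$. By Property 3, the choice in coordinate $j$ does not depend on the other coordinates. By Property 2, all $\varepsilon_{jk}$ then equal 1. By Properties 3 and 4, $\varepsilon_{jk}$ is an odd function of $\gamma_j^{-1}\gamma_k$.

Suppose a box has the same direction in coordinates $j$ and $k$. For the chosen representatives, $\beta_j=\rho\alpha_j$ and $\beta_k=\pm\rho\alpha_k$, where $\rho^{-1}=-\rho$. The minus sign gives
$$\beta_j^{-1}\beta_k=-\alpha_j^{-1}\alpha_k,$$
and the plus sign gives
$$\beta_j^{-1}\alpha_k=-\alpha_j^{-1}\beta_k.$$
In either case $\varepsilon_{jk}$ takes both values on the box, which is a contradiction. Lemma 5 therefore gives $|\mathcal F|\le(2n-1)^3$.

Each of the $4^{n-1}$ multiplications preserves Haar measure. Averaging over $x$ bounds the measure of $\mathcal D$ by $(2n-1)^34^{1-n}$.

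For the other bound, repeat the argument with $\Gamma=\{\pm1,\pm\mathbf i\}$. There is now one pair in (6), and the corresponding set has at most one element. Induction gives $|\mathcal F|\le n$, out of $2^{n-1}$ possibilities. ∎

## 7 Control on the dynamic level

Consider fully actuated rigid bodies with known inertia matrices $J_i$ and masses $m_i$:
$$J_i\dot\omega_i=-\widehat\omega_iJ_i\omega_i+\boldsymbol\tau_i,\qquad \dot v_i=\boldsymbol f_i/m_i-\widehat\omega_iv_i.$$
The backstepping errors used in [1] jump when the graph switches. We use variables that do not depend on the graph.

For any gain $\kappa>0$, let
$$\begin{aligned}
\boldsymbol\tau_i&=\widehat\omega_iJ_i\omega_i+J_i\Big(\sum_{j\in\mathcal N_i(t)}a_{ij}y_{ij}-\big(2\kappa+b_i/\kappa\big)\omega_i\Big),\\
\boldsymbol f_i&=m_i\Big(\sum_{j\in\mathcal N_i(t)}a_{ij}T_{ij}-\big(2\kappa+d_i/\kappa\big)v_i\Big),
\end{aligned}\tag{7}$$
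where
$$b_i=\tfrac14\|\omega_i\|^2+\sum_{j\in\mathcal N_i(t)}a_{ij}h(\theta_{ij})\cos(\theta_{ij}/2),\qquad d_i=\sum_{j\in\mathcal N_i(t)}a_{ij}.$$
Each agent measures only its own body velocities and the relative poses of its neighbors.

Let $P_i$ be the rotation represented by the normalization of
$$p_i=q_i+\dot q_i/\kappa=q_i\big(1+\omega_i/(2\kappa)\big).$$
It is obtained by turning $R_i$ about the body axis $\omega_i$ through the angle $2\arctan(\|\omega_i\|/(2\kappa))$.

**Theorem 3.** *Suppose (7) is used, the signal is admissible, and $(R(t_0),P(t_0))\in\mathcal C_{2n}$. Then the solution exists for all $t\ge t_0$, and $D(R,P)$ is nonincreasing. The $G_i$ converge exponentially to a common constant transformation, and the velocities converge exponentially to zero. In particular:*

*(a) For bodies with $\omega_i(t_0)=0$, every $\kappa>0$ gives uniform consensus on $\mathcal C_n$. For $n\ge3$, no regular distributed law does so on a strictly larger open set.*

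*(b) Given a compact subset of $\mathcal C_n$ and a bound on the initial angular velocities, the hypothesis on $(R(t_0),P(t_0))$ holds for all sufficiently large $\kappa$.*

*Proof.* Choose lifts so that all inner products among the $q_i$ and $p_i$ are positive at $t_0$. This is possible by the hypothesis and the identity $\langle q_i,p_i\rangle=1$. Consider the maximal interval on which the solution exists and positivity persists.

Differentiating the kinematics gives $\ddot q_i=\frac12q_i\dot\omega_i-\frac14\|\omega_i\|^2q_i$. By (1) and (7),
$$\ddot q_i=-(2\kappa+b_i/\kappa)\dot q_i-b_iq_i+\sum_{j\in\mathcal N_i}a_{ij}h(\theta_{ij})q_j.$$
Therefore
$$\begin{aligned}
\dot q_i&=\kappa(p_i-q_i),\\
\dot p_i&=\kappa q_i+\frac1\kappa\sum_{j\in\mathcal N_i}a_{ij}h(\theta_{ij})q_j-\Big(\kappa+\frac{b_i}\kappa\Big)p_i.
\end{aligned}\tag{8}$$
All off-diagonal coefficients are nonnegative, so Lemma 3 applies with $N=2n$.

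It follows that $D(R,P)$ is nonincreasing. Since $\langle q_i,p_i\rangle=1$, it also follows that $1\le\|p_i\|\le1/c_0$. The angular velocities are thus bounded, and the relative angles stay away from $\pi$. Hence the maximal interval is $[t_0,\infty)$.

The numbers $\langle e,q_i\rangle$ and $\langle e,p_i\rangle$ lie in $[c_0,1/c_0]$. The nonzero weights in (4) therefore have positive upper and lower bounds. The graph of (8) has permanent edges in both directions between $q_i$ and $p_i$, and an edge from $p_i$ to $q_j$ whenever $(i,j)$ is active. If $c$ is a center in (C), then $q_c$ is a center of the corresponding enlarged graph.

Lemma 2 and (5) now give exponential decay of $D(R,P)$. The constants depend only on $\kappa$, $T^\sigma$, $\tau_D$ and a positive lower bound on $c_0$. Since $\|\omega_i\|\le2\kappa\tan(D(R,P)/2)$, the angular velocities decay exponentially, and the rotations converge.

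For the translations, put $S_i=T_i+\dot T_i/\kappa$. From $\ddot T_i=R_i\boldsymbol f_i/m_i$ we obtain
$$\dot T_i=\kappa(S_i-T_i),\qquad \dot S_i=\kappa(T_i-S_i)+\frac1\kappa\sum_{j\in\mathcal N_i}a_{ij}(T_j-S_i).$$
This is a linear consensus system on the same enlarged graph. By Lemma 2, $\Delta(T,S)$ decays exponentially, and so does $\dot T_i$.

If $\omega_i(t_0)=0$ for all $i$, then $P(t_0)=R(t_0)$. This gives the first claim in (a), and the second is Theorem 2(a). Part (b) holds because $\mathcal C_{2n}$ is open and $P_i(t_0)\to R_i(t_0)$ uniformly as $\kappa\to\infty$. ∎

## Conclusions

For the relative kinematic laws of [1], the coherent configurations are exactly those from which consensus is reached under all admissible switching signals, and the convergence is exponential. Torque and force control attains the same region from rest. For three or more agents, no regular distributed law extends it as a region of uniform consensus.

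Two limitations remain. Theorem 2 does not cover discontinuous or hybrid laws. Also, a relative law whose region does not contain $\mathcal B_n$ might have a region of greater measure than $\mathcal C_n$. Our results place the best possible measure between $(1/2-1/\pi)^n$ and $(2n-1)^34^{1-n}$.
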